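# Dissecting the Price of Invariance to Heterophilic Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-conditional alignment is a recent approach to node-level Out-Of-Distribution (OOD) generalization. The CIA-LRA objective of Q. Wang et al. (2024) seeks representations that retain a node's homophily ratio but ignore its Heterophilic Neighborhood Label Distribution (HeteNLD), that is, the classes of its other neighbors. We ask how accurate such a representation can be. With $C\ge3$ classes, we show that the whole neighborhood is worth at most one extra guess: at every degree and for arbitrary features, a HeteNLD-invariant classifier is no more accurate than a graph-free set predictor that lists one wrong label on average. For orthonormal Gaussian class means, a voting rule attains this bound within $1/C$ on homophilic nodes of large degree, and the advantage over ignoring the graph vanishes as $C\to\infty$. For arbitrary Gaussian means, we determine the optimal small-noise error exponent at every degree, homophily level and invariance tolerance. Without invariance, message passing multiplies the class separation by a factor that grows like the square root of the degree. Under exact invariance, the factor saturates at an explicit value between 2 and 3.

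## 1 Introduction

Graph Neural Networks (GNNs) gain accuracy by pooling evidence from neighbors. In the Contextual Stochastic Block Model (CSBM; Deshpande et al., 2018), averaging $d$ neighbors improves class separation by a factor of order $\sqrt d$ (Baranwal et al., 2021; J. Wang et al., 2024). The same pooling exposes a GNN to changes in the labels of those neighbors (Liu et al., 2023; Mao et al., 2023).

Q. Wang et al. (2024) propose to separate these two effects. They treat the fraction of same-class neighbors as signal and the HeteNLD as a nuisance. Their method, CIA-LRA, aligns same-class nodes most strongly when the nodes agree in the first quantity and differ in the second. Their OOD bound supports this design by charging an error term for HeteNLD shift. It does not say what accuracy remains once dependence on the HeteNLD has been removed. This leads to our question:

> *If a GNN is invariant to its heterophilic neighbors, how much can it still learn from its homophilic ones?*

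One might expect invariance to be nearly free on a node whose neighbors all share its label, since such a node has no heterophilic neighbors to ignore. Table 1 shows otherwise.

| The prediction's class-conditional law is invariant to | Optimal gain in class separation |
|---|---|
| nothing | $\sqrt{1+(2k-d)_+}$ |
| the HeteNLD, orthonormal means | $\min\{\sqrt{1+(2k-d)_+},\,2\}$ |
| the HeteNLD, arbitrary means | $\min\{\sqrt{1+(2k-d)_+},\,\gamma\}$ for an explicit $\gamma\in[2,3]$ |
| all neighbor labels | $1$ |

*Table 1: Small-noise gain over a graph-free classifier when $k$ of $d$ neighbors share the node's label, in the worst case over the HeteNLD.*

Our contributions are as follows.

1. We prove an architecture-free accuracy ceiling for exactly and approximately invariant classifiers. It holds even if the true labels of all neighbors are revealed (Section 2).
2. We give a classifier that is exactly invariant at every degree and noise level. On homophilic nodes of large degree it comes within $1/C$ of the ceiling (Section 3).
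3. We find the optimal error exponent for arbitrary Gaussian means. For orthonormal means, we also find all exponents that can be attained simultaneously across homophily levels (Section 4).

Earlier work is compared in Appendix A, and the main proofs are in Appendix C.

## 2 Dissecting HeteNLD Invariance

### 2.1 A Data Model on Ego-Graphs

**Data generation process.** Fix $C\ge3$ classes and a degree $d\ge1$. A node has label $y\in[C]$, and its neighbors have labels $y_1,\dots,y_d$. Let $n_c$ count the neighbors of class $c$, and let $n=(n_1,\dots,n_C)$. Then $n_y/d$ is the homophily ratio, and the other coordinates of $n$ describe the HeteNLD. Given the labels, the features $x_0\sim P_y$ and $x_i\sim P_{y_i}$ are independent.

In the *Gaussian model*, $P_c=\mathcal N(\mu_c,\sigma^2I)$ with distinct means. In the *orthonormal model*, the means are also orthonormal. The latter is the invariant part of the CSBM-OOD of Q. Wang et al. (2024). Appendix B treats the spurious part.

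**Classifiers.** A classifier is any measurable, possibly randomized, map from $x_0$ and the multiset $\{x_1,\dots,x_d\}$ to $[C]$. Let $Q_{c,n}$ be the law of its prediction on a class-$c$ node with counts $n$. Let $K_n(\cdot\mid x)$ be that law when $x_0=x$. Then

$$Q_{c,n}=\int K_n(\cdot\mid x)\,P_c(dx).\tag{1}$$

The error and accuracy at homophily count $k$ are

$$\mathrm{Err}_k=\frac1C\sum_c\max_{n:\,n_c=k}\big(1-Q_{c,n}(c)\big),\qquad \mathrm{Acc}_k=1-\mathrm{Err}_k .$$

**Definition 2.1 (HeteNLD invariance).** A classifier is *$\varepsilon$-invariant* if $\mathrm{TV}(Q_{c,n},Q_{c,n'})\le\varepsilon$ whenever $n_c=n'_c$. It is *invariant* if $\varepsilon=0$.

This is a distributional form of the target of CIA-LRA. It asks for agreement in law, which is weaker than agreement of individual representations. If a representation has this property, so does every classifier built on it. The value $\varepsilon=1$ imposes no constraint.

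**Remark.** The homophily ratio must be exempted. If $Q_{c,n}$ does not depend on $n$ at all, then by (1) the graph-free rule $K_n$, for any fixed $n$, has the same confusion matrix. This gives the last row of Table 1.

**Notation.** We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $P\psi=\int\psi\,dP$. The $c$-th unit vector is $e_c$, and $u$ is the uniform distribution on $[C]$.

### 2.2 The Neighborhood Is Worth One Extra Guess

A *graph-free set predictor* lists each label $c$ with some probability $\psi_c(x_0)\in[0,1]$. With $L$ wrong labels allowed on average, its best coverage is

$$\mathrm{Cov}(L)=\sup\Big\{\frac1C\sum_cP_c\psi_c\;:\;\frac1C\sum_c\sum_{j\ne c}P_j\psi_c\le L\Big\}.$$

This function is nonnegative, nondecreasing and concave. It depends only on the feature distributions.

**Theorem 2.2 (One extra guess).** *For arbitrary $P_1,\dots,P_C$ and all $d$ and $k$, every $\varepsilon$-invariant classifier satisfies*

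$$\mathrm{Acc}_k\le \mathrm{Cov}\big(1+(C-2)\varepsilon\big).$$

*The same bound holds for its accuracy under any distribution of $(y,n)$ that is unchanged by permuting the classes.*

**Intuitive illustration.** Take a class-3 node. Its prediction must have the same law whether all of its neighbors are of class 1 or all are of class 2. So it cannot follow its neighbors with probability above $1/2$ in both cases. Suppose it does not in the first case. Then, among class-1 neighbors, the classifier answers "1" for at most half of the class-3 features. The feature distributions overlap, so it must also reject some class-1 features. These errors fall on perfectly homophilic nodes, and adding neighbors does not remove them.

**Corollary 2.3 (An error floor, and no gain with many classes).** *Consider the orthonormal model.*

*(a) For $\varepsilon<1$, every $\varepsilon$-invariant classifier satisfies*

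$$\mathrm{Acc}_k\le\Phi\Big(\frac{\sqrt2}{\sigma}+\Phi^{-1}\Big(\frac{1+(C-2)\varepsilon}{C-1}\Big)\Big).$$

*(b) Let $A_0$ be the accuracy of the graph-free rule $\arg\max_c\langle x_0,\mu_c\rangle$. As $C\to\infty$, every invariant classifier satisfies*

$$\mathrm{Acc}_k\le A_0+O\big(\log\log C/\sqrt{\log C}\big),$$

*uniformly in $\sigma$, $d$ and $k$.*

For example, with $C=3$ and $\sigma=1$, no invariant classifier exceeds $\Phi(\sqrt2)\approx92.1\%$ at any degree. At fixed $C$ and $\sigma$, part (a) also shows that accuracy can tend to 1 only if $\varepsilon$ tends to 1, its largest possible value.

**Remark.** Both results use only Equation (1). They therefore hold when the classifier also sees any information that, given $n$, is independent of $(y,x_0)$. This includes the true labels of the neighbors. It also includes all deeper layers of a tree along which labels are generated by a Markov chain, as in the local limit of a sparse CSBM.

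## 3 The Proposed Method: Propose and Verify

The illustration suggests letting the neighbors propose a label and letting the node's own feature decide whether to accept it. Consider the orthonormal model, with densities $p_c$. Fix a homophily threshold $h\in(1/2,1]$ and a tolerance $\varepsilon\in[0,1)$.

**Confident voting.** Neighbor $i$ votes for $c$ if $\langle x_i,\mu_c-\mu_j\rangle>\sigma^2\log\frac{C}{2h-1}$ for all $j\ne c$. If there is no such $c$, it abstains. A class is *proposed* if it receives a strict majority of the votes cast.

**Calibrated verification.** Put $\tau=\varepsilon+(1-\varepsilon)/C$. Let $\psi_c=\mathbf 1\{p_c>t\sum_{j\ne c}p_j\}$, with $t$ chosen so that $P_j\psi_c=\tau$ for all $j\ne c$.

**Prediction.** If $c$ is proposed and $\psi_c(x_0)=1$, output $c$. If $c$ is proposed and $\psi_c(x_0)=0$, output a uniform label other than $c$. If nothing is proposed, output a uniform label.

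**Theorem 3.1 (The ceiling is attained within $1/C$).** *This classifier is $\varepsilon$-invariant for every $d$ and $\sigma$. Put $L=1+(C-2)\varepsilon$. There is $\kappa=\kappa(C,\sigma,h)>0$ such that, for all $k\ge hd$,*

$$\mathrm{Acc}_k\ge\mathrm{Cov}\Big(L-\frac{1-\varepsilon}{C}\Big)-e^{-\kappa d}\ge \mathrm{Cov}(L)-\frac1C-e^{-\kappa d}.$$

For $\varepsilon=0$, every wrong proposal produces a uniform prediction, so the identity of the wrong proposal leaves no trace. This sacrifices heterophilic nodes. Theorem 4.2 shows that, at small noise, some such sacrifice is necessary.

## 4 Theoretical Justification: Exact Error Exponents

We now allow arbitrary Gaussian means and any fixed degree. Let $\delta_j\le\delta'_j$ be the two smallest of the distances $\|\mu_j-\mu_c\|$, $c\ne j$. Let $\Delta=\min_j\delta_j$. The best graph-free error is $\exp(-(\Delta^2+o(1))/8\sigma^2)$ as $\sigma\to0$. Define

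$$\Gamma_\varepsilon=\begin{cases}\min\{3\Delta,\ \min_j(\delta_j+\delta'_j)\},&\varepsilon=0,\\ 2\min_j\delta'_j,&0<\varepsilon<1,\\ \infty,&\varepsilon=1.\end{cases}$$

**Theorem 4.1 (Optimal error exponent).** *In the Gaussian model, fix $d\ge1$, $0\le k\le d$ and $\varepsilon\in[0,1]$. With the infimum taken over $\varepsilon$-invariant classifiers,*

$$\lim_{\sigma\to0}\,-8\sigma^2\log\inf\mathrm{Err}_k=\min\big\{(1+(2k-d)_+)\,\Delta^2,\ \Gamma_\varepsilon^2\big\}.$$

We draw three observations from this theorem.

1. **Exact invariance caps the gain between 2 and 3.** We always have $2\Delta\le\Gamma_0\le3\Delta$. For orthonormal means, $\Gamma_\varepsilon=2\Delta$ for every $\varepsilon<1$. The exponent is then at most that of four independent copies of the node's feature, so the whole neighborhood is worth at most three same-class neighbors.
2. **A distant third class still matters.** With two classes, Definition 2.1 imposes no constraint. Adding a third class caps the gain under exact invariance at 3, however easy that class is to recognize.
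3. **Robustness has no such ceiling.** The case $\varepsilon=1$ still measures error in the worst case over the HeteNLD, and its exponent grows linearly in $2k-d$. The ceiling comes from requiring equal laws.

Theorem 4.1 treats one homophily level at a time, whereas real graphs mix many levels (Mao et al., 2023). Call $g\in[0,\infty)^{d+1}$ an *attainable gain profile* if some family of classifiers, indexed by $\sigma$, satisfies

$$\liminf_{\sigma\to0}\,-8\sigma^2\log\mathrm{Err}_k\ge g_k^2\Delta^2\qquad\text{for all }k.$$

Ignoring the graph gives $g\equiv1$.

**Theorem 4.2 (All attainable profiles).** *In the orthonormal model, $g$ is attainable by unconstrained classifiers if and only if*

$$g_k+g_{k'}\le2\sqrt{1+(k+k'-d)_+}\qquad\text{whenever }g_k>0\text{ and }g_{k'}>0,\tag{2}$$

*including when $k=k'$. It is attainable by invariant classifiers if and only if (2) holds and $\max_kg_k\le2$.*

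Thus, at the level of exponents, invariance is free up to a gain of 2 and impossible beyond it. An invariant classifier also satisfies $g_k+g_{k'}\le2$ whenever $k+k'\le d$. Any gain on nodes of homophily $k/d$ costs at least as much on all nodes of homophily at most $1-k/d$.

## 5 Conclusion

A GNN can be invariant to its heterophilic neighbors and still use the graph, but the benefit stays bounded as the degree grows. It is at most one extra guess in general. For Gaussian features it is at most a factor between 2 and 3 in separation, and that factor is attained. When larger gains are needed, controlling the worst-case error over the HeteNLD is a better target than aligning distributions across it.

## Appendix A: Additional Related Works

### A.1 Limits of Invariant Learning

Zhao et al. (2019, 2022) study the cost of making a representation independent of a domain or attribute. That cost arises from dependence between the attribute and the label, which is one motivation for conditioning on the class.

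On graphs, the closest impossibility result we know is that of Liu et al. (2023). They give a two-class example in which aligning the marginal laws of a one-layer GNN forces a target error of at least $0.25$. Our limits concern class-conditional invariance, cover all classifiers, and have matching constructions. Q. Wang et al. (2024) and Yang et al. (2025) design invariant learning methods for neighborhood shifts. We know of no earlier determination of the accuracy that HeteNLD invariance permits.

### A.2 Gains from Message Passing

Baranwal et al. (2021) and J. Wang et al. (2024) quantify the gain from graph convolution. The latter also show that random variation in neighborhood distributions reduces this gain. Rubin et al. (2025) bound the signal-to-noise ratio of message passing through class bottlenecks. Those limits come from the graph or the aggregation rule. Ours comes from the invariance requirement and applies even to perfectly homophilic nodes.

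### A.3 Ideas Used from Other Areas

Definition 2.1 is a conditional form of equalized odds (Hardt et al., 2016) and is related to similar tests (Lehmann and Romano, 2005). Proposition B.1 is a standard completeness argument. Thresholding posteriors is the known optimal set predictor (Denis and Hebiri, 2017; Sadinle et al., 2019).

Theorems 2.2 and 3.1 parallel the meta-converse for channel coding (Polyanskiy et al., 2010) and its attainment by non-signaling codes (Matthews, 2012). The chaining of Gaussian comparisons in Appendix C.5 is the group privacy argument of Dong et al. (2022).

## Appendix B: Additional Discussion of the Setting

**Invariance near one distribution suffices.** Suppose the neighbor labels of a class-$c$ node are drawn independently from a distribution $w$. Its prediction then has law $F_c(w)=\sum_n\binom dn w^nQ_{c,n}$.

**Proposition B.1.** *If $F_c(w)$ depends only on $w_c$ on some nonempty open subset of the simplex, then $Q_{c,n}$ depends only on $n_c$.*

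*Proof.* For $j,j'\ne c$, the derivative of $F_c$ in direction $e_j-e_{j'}$ is

$$d\sum_{|m|=d-1}\binom{d-1}{m}w^m\,\big(Q_{c,m+e_j}-Q_{c,m+e_{j'}}\big).$$

This homogeneous polynomial vanishes on an open subset of the simplex, hence on an open cone. So all of its coefficients vanish. Moving one neighbor at a time between classes other than $c$ connects all count vectors with the same $n_c$. ∎

Exact invariance to small perturbations of a strongly homophilic block model therefore already implies Definition 2.1.

**Spurious features.** In CSBM-OOD, each feature also has a block whose class means vary with the environment. Within one environment, Theorems 2.2 and 4.1 apply to the concatenated features. Our constructions, run on the invariant block, have the same laws in every environment. Suppose that $Q_{c,n}$ is required to be the same in all environments, and that one of them has class-independent spurious means. Then all our bounds hold with the invariant means alone, so the constructions remain optimal in the stated senses.

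**Randomization.** For finitely many atomless input laws and finitely many decisions, every randomized rule has a deterministic counterpart with the same output laws (Dvoretzky et al., 1951). Our Gaussian constructions can therefore be made deterministic.

## Appendix C: Proofs of the Theoretical Results

### C.1 Proof of Theorem 2.2

Take a distribution of $(y,n)$ that is unchanged by permuting the classes. Let $\Pi_c$ be the law of $n$ given $y=c$, and define

$$\psi_c(x)=\mathbb E_{n\sim\Pi_c}K_n(c\mid x).$$

By (1), the coverage $\frac1C\sum_cP_c\psi_c$ equals the accuracy of the classifier.

Fix a class $j$. By symmetry, $n_j$ has the same law under every $\Pi_c$ with $c\ne j$. We can therefore couple vectors $n^{(c)}\sim\Pi_c$, $c\ne j$, so that their $j$-th coordinates agree. Fix $c_0\ne j$. Applying $\varepsilon$-invariance to each of the other $C-2$ classes gives

$$\sum_{c\ne j}P_j\psi_c=\mathbb E\sum_{c\ne j}Q_{j,n^{(c)}}(c)\le\mathbb E\sum_{c\ne j}Q_{j,n^{(c_0)}}(c)+(C-2)\varepsilon\le1+(C-2)\varepsilon .$$

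Averaging over $j$ proves the bound on accuracy. Finally, $\mathrm{Acc}_k$ is at most the accuracy under the uniform distribution on $\{(c,n):n_c=k\}$. ∎

### C.2 Proof of Corollary 2.3

For $D\ge0$, define $G_D(t)=\Phi(\Phi^{-1}(t)+D/\sigma)$ on $[0,1]$. This function is increasing and concave, and $G_D\circ G_{D'}=G_{D+D'}$. Let $P$ and $P'$ be Gaussians with covariance $\sigma^2I$ whose means are at distance at most $D$. The Neyman–Pearson lemma gives

$$P\psi\le G_D(P'\psi)\qquad\text{for every measurable }\psi\text{ with values in }[0,1].\tag{3}$$

**(a)** Average $P_c\psi_c\le G_{\sqrt2}(P_j\psi_c)$ over all ordered pairs $j\ne c$. Jensen's inequality gives $\mathrm{Cov}(L)\le G_{\sqrt2}(L/(C-1))$ for $L\le C-1$. Now apply Theorem 2.2.

**(b)** Put $s=1/\sigma$, $z=\bar\Phi^{-1}(1/(C-1))$ and $s_0=z/(2\sqrt2)$. Then $z\sim\sqrt{2\log C}$, and we may assume $s_0\ge1$. If $s\le s_0$, part (a) bounds the accuracy by $\bar\Phi(z/2)\le e^{-z^2/8}$, which suffices.

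Suppose $s>s_0$. Under each class, the variables $\xi_c=\langle x_0,\mu_c\rangle/\sigma$ are independent Gaussians of unit variance, and $p_c/p_j=e^{s(\xi_c-\xi_j)}$. Put $M_c=\max_{j\ne c}\xi_j-\xi_c$. For $t>0$ we have three facts:

- $P_c(M_c\le0)=A_0$.
- $P_c(0<M_c\le t)\le t$, by conditioning on the coordinates other than $\xi_c$.
- On $\{M_c>t\}$, we have $p_c\le e^{-st}\sum_{j\ne c}p_j$.

Hence $P_c\psi_c\le A_0+t+e^{-st}\sum_{j\ne c}P_j\psi_c$ for every set predictor. Averaging over $c$ and taking $t=(\log s)/s$ gives

$$\mathrm{Cov}(1)\le A_0+\frac{1+\log s}{s}\le A_0+\frac{1+\log s_0}{s_0}.\qquad∎$$

### C.3 Proof of Theorem 3.1

Every permutation of the orthonormal means extends to an orthogonal map. We use this symmetry throughout.

**Verification.** The ratio $p_c/\sum_{j\ne c}p_j$ has a continuous law on $(0,\infty)$ under $P_j$, and this law is the same for all pairs $j\ne c$. So the required $t$ exists. For any set predictor $\psi'$,

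$$\sum_c\int(\psi_c-\psi'_c)\Big(p_c-t\sum_{j\ne c}p_j\Big)\ge0 .$$

Thus $\psi$ has optimal coverage for its budget, and $P_c\psi_c=\mathrm{Cov}((C-1)\tau)$ for every $c$. Direct calculation gives $(C-1)\tau=L-(1-\varepsilon)/C$.

**Voting.** Let $a>0$ be the probability that a neighbor votes for its own class. Let $b$ be the probability that it votes for a specified other class. The likelihood ratio on a voting region gives $b\le(2h-1)a/C$.

Set $V_i=1$ if neighbor $i$ votes for $y$, set $V_i=-1$ if it votes for another class, and set $V_i=0$ otherwise. The $V_i$ are independent, and the law of $V_i$ depends only on whether $y_i=y$. The true class is proposed exactly when $\sum_iV_i>0$. This event therefore has a probability $f(k)$ that depends only on $k=n_y$.

For $k\ge hd$,

$$\mathbb E\sum_iV_i\ge(2k-d)a-(C-1)bd\ge\frac{(2h-1)ad}{C}.$$

Hoeffding's inequality gives $f(k)\ge1-e^{-\kappa d}$, with $\kappa=\frac12((2h-1)a/C)^2$.

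**Invariance.** Given the labels, the proposal is independent of $x_0$. If $y$ is proposed, the prediction has a law $W_y$ that does not depend on $n$. If $c\ne y$ is proposed, its law is $(1-\varepsilon)u+\varepsilon e_c$. If nothing is proposed, its law is $u$. Hence, for some distribution $U_{y,n}$,

$$Q_{y,n}=f(n_y)W_y+(1-f(n_y))\big((1-\varepsilon)u+\varepsilon U_{y,n}\big).$$

This proves $\varepsilon$-invariance.

**Accuracy.** We have $\mathrm{Acc}_k\ge f(k)\,\mathrm{Cov}((C-1)\tau)$, which gives the first inequality. Concavity and $L\ge1$ give $\mathrm{Cov}(L-v)\ge(1-v/L)\,\mathrm{Cov}(L)\ge\mathrm{Cov}(L)-v$ for $0\le v\le1$. This gives the second. ∎

### C.4 Two Lemmas

**Lemma C.1 (Comparison).** *In the Gaussian model, let $c\ne j$ and $0\le k,k'\le d$. Put $D=\|\mu_c-\mu_j\|\sqrt{1+(k+k'-d)_+}$. There are count vectors with $n_c=k$ and $n'_j=k'$ such that every classifier satisfies $Q_{c,n}(\ell)\le G_D(Q_{j,n'}(\ell))$ for every label $\ell$.*

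*Proof.* If $k+k'\le d$, take $n=n'$ with $k$ neighbors of class $c$, $k'$ of class $j$, and the rest of a third class. Apply (1) and (3).

Otherwise, use only the classes $c$ and $j$. Give label $c$ to the first $k$ neighbors in one configuration, and to the first $d-k'$ neighbors in the other. Including the central node, the configurations differ in $1+k+k'-d$ positions. Apply (3) to the concatenated features. ∎

The next lemma turns a packing of balls into a classifier with exactly prescribed output laws.

**Lemma C.2 (Equalization).** *Let $\omega$ range over a finite set. For each $\omega$, let $B_\omega\subset\mathbb R^N$ be a closed ball with center $\theta_\omega$ and radius $\rho_\omega\ge0$, and let $\ell_\omega\in[C]$ be a label. Assume:*

*(i) Balls with different labels are disjoint.*

*(ii) Each $\omega$ has an anchor $a_\omega$, with $\|a_\omega-\theta_\omega\|=\rho_\omega$, that lies in no $B_{\omega'}$ with $\omega'\ne\omega$.*

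*Then, for all small $\sigma$, there is a randomized rule whose output law under $P_\omega=\mathcal N(\theta_\omega,\sigma^2I)$ is exactly*

$$q_\omega=(1-\eta(\rho_\omega))\,e_{\ell_\omega}+\eta(\rho_\omega)\,u .$$

*Here $\eta(\rho)$ depends only on $\rho$, $\sigma$ and $N$, and $-2\sigma^2\log\eta(\rho)\to\rho^2$ as $\sigma\to0$.*

*Proof.* Let $B^+_\omega$ be the concentric ball of radius $\rho_\omega+t$. Fix $t>0$ so small that these balls still satisfy (i), and each $a_\omega$ is farther than $t$ from every $B^+_{\omega'}$ with $\omega'\ne\omega$. For $\sigma<t$, let $R_\omega$ be the ball of radius $\sigma$ around $a_\omega$. It lies in $B^+_\omega$ and misses every other enlarged ball. In particular, the sets $R_\omega$ are disjoint.

By rotational symmetry, $P_\omega(R_\omega)$ is a function $\eta(\rho_\omega)$ of the radius. Bounding the density on $R_\omega$ gives $\log\eta(\rho)=-\rho^2/2\sigma^2+O(1/\sigma)$. The tail probability $\zeta_\omega=1-P_\omega(B^+_\omega)$ satisfies $-2\sigma^2\log\zeta_\omega\to(\rho_\omega+t)^2$. So, for small $\sigma$ and all $\omega$,

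$$\zeta_\omega\le\eta(\rho_\omega)/(C+1).\tag{4}$$

Let $\mathcal V$ be the set of families $v=(v_\omega)$ of vectors in $\mathbb R^C$ with coordinate sum zero and $\|v_\omega\|_\infty\le1/C$. For $v\in\mathcal V$, define a rule as follows:

- On $R_\omega$, draw the output from $u+v_\omega$.
- On $B^+_\omega\setminus\bigcup_{\omega'}R_{\omega'}$, output $\ell_\omega$.
- Elsewhere, output 1.

The rule is well defined by (i). Its law under $P_\omega$ is $q^0_\omega+\sum_{\omega'}P_\omega(R_{\omega'})v_{\omega'}$, where $q^0_\omega$ is the law for $v=0$.

On $B^+_\omega$, the rule with $v=0$ agrees with the rule that draws from $u$ on $R_\omega$ and outputs $\ell_\omega$ everywhere else. The latter has law $q_\omega$ under $P_\omega$. Hence $\|q_\omega-q^0_\omega\|_\infty\le\zeta_\omega$. Also, $\sum_{\omega'\ne\omega}P_\omega(R_{\omega'})\le\zeta_\omega$. By (4), the map

$$(Tv)_\omega=\frac1{\eta(\rho_\omega)}\Big(q_\omega-q^0_\omega-\sum_{\omega'\ne\omega}P_\omega(R_{\omega'})\,v_{\omega'}\Big)$$

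sends $\mathcal V$ into itself and is a contraction with constant at most $1/(C+1)$. Its fixed point gives a rule with laws exactly $q_\omega$. ∎

### C.5 Proof of Theorem 4.1: Lower Bounds on the Error

Suppose $Q_{c,n}(c)\le G_D(Q_{j,n'}(c))$, where $j\ne c$ and $n_c=n'_j=k$. Then at least one of $1-Q_{c,n}(c)$ and $Q_{j,n'}(c)$ is at least $\bar\Phi(D/2\sigma)$. Both are error probabilities at count $k$, so

$$\mathrm{Err}_k\ge\bar\Phi(D/2\sigma)/C.\tag{5}$$

This bounds the exponent by $D^2$.

**Any $\varepsilon$.** Apply Lemma C.1 to a closest pair of classes with $k'=k$. This gives (5) with $D^2=(1+(2k-d)_+)\Delta^2$.

**The case $\varepsilon=0$.** Write $Q^k_c$ for the common value of $Q_{c,n}$ over all $n$ with $n_c=k$. Let $c$ and $c'$ be the nearest and second nearest classes to $j$. Two applications of Lemma C.1 give

$$Q^k_c(c)\le G_{\delta_j}\big(Q^0_j(c)\big)\le G_{\delta_j+\delta'_j}\big(Q^k_{c'}(c)\big).$$

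For a closest pair $(c,j)$, three applications give

$$Q^k_c(c)\le G_\Delta\big(Q^0_j(c)\big)\le G_{2\Delta}\big(Q^0_c(c)\big)\le G_{3\Delta}\big(Q^k_j(c)\big).$$

So (5) holds with $D=\Gamma_0$.

**The case $0<\varepsilon<1$.** Let $j$ minimize $\delta'_j$, and let $c,c'$ be its two nearest classes. Put $n=ke_c+(d-k)e_{c'}$ and $n'=ke_{c'}+(d-k)e_c$. Since $n_j=n'_j=0$,

$$Q_{j,n}(c)+Q_{j,n'}(c')\le Q_{j,n}(c)+Q_{j,n}(c')+\varepsilon\le1+\varepsilon .$$

One of the two terms on the left is at most $(1+\varepsilon)/2$. Applying (1) and (3) to that term gives

$$\mathrm{Err}_k\ge\frac1C\,\bar\Phi\Big(\frac{\delta'_j}{\sigma}+\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big)\Big).$$

The exponent is therefore at most $4(\delta'_j)^2=\Gamma_\varepsilon^2$.

### C.6 Proof of Theorem 4.1: Matching Constructions

For $k\le d/2$, the claimed exponent is $\Delta^2$. The graph-free nearest-mean rule is invariant and has error at most $(C-1)\bar\Phi(\Delta/2\sigma)$. It remains to treat $k>d/2$.

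**States.** A *state* is a label vector $\omega=(y,y_1,\dots,y_d)$. Its *class* is $y$, and its *count* is $n_y$. It is a *majority state* if its count exceeds $d/2$, and a *minority state* otherwise.

The classifier orders the neighbors uniformly at random and appends an independent $\mathcal N(0,\sigma^2)$ coordinate. Given the resulting state, its input is Gaussian with mean

$$\theta_\omega=(\mu_y,\mu_{y_1},\dots,\mu_{y_d},0).$$

Let $e_*$ be the unit vector of the last coordinate. Distinct means are at distance at least $\Delta$. For states with counts $k$ and $k'$, counting the positions whose labels must differ gives:

- **(F1)** The neighbor blocks contribute at least $\Delta^2(k+k'-d)_+$ to $\|\theta_\omega-\theta_{\omega'}\|^2$ if the classes differ, and at least $\Delta^2|k-k'|$ if they agree.

Fix $\lambda\in(0,1)$. For integers $m$ with $d/2\le m\le d$, put

$$r_m=\frac\lambda2\min\big\{\Delta\sqrt{1+2m-d},\ \Gamma_\varepsilon\big\}.$$

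These radii satisfy:

- **(F2)** $r_m+r_{m'}<\Delta\sqrt{1+m+m'-d}$, by concavity of the square root.
- **(F3)** $r_m^2\le r_{m'}^2+\frac12\Delta^2(m-m')_+$.
- **(F4)** $r_m<\Delta\sqrt{m-k}$ whenever $k\le d/2<m$, because $1+2m-d\le3(m-k)$.

Let $\nu(j)$ be a fixed nearest class to $j$.

**The case $\varepsilon=0$.** We assign the following data for Lemma C.2.

- A majority state of class $c$ and count $m$ has label $c$, radius $\lambda r_m$, and anchor $\theta_\omega+\lambda r_me_*$.
- A minority state of class $j$ and count $k$ has label $\nu(j)$ and radius $\rho=(r_{d-k}-\delta_j)_+$. Its anchor is $\theta_\omega$ with the first block replaced by $\mu_j+\rho(\mu_j-\mu_{\nu(j)})/\delta_j$.

Since $\Gamma_0\le3\Delta$, every minority radius is less than $\Delta/2$. We check (i) and (ii) for each pair of distinct states. Both conditions hold for a pair whose balls are disjoint.

*Case 1: two minority states.* Both radii are less than $\Delta/2$, so the balls are disjoint.

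*Case 2: two majority states of different classes,* with counts $m$ and $m'$. By (F1), the centers are at distance at least $\Delta\sqrt{1+m+m'-d}$. By (F2), the balls are disjoint.

*Case 3: two majority states of the same class.* The labels agree. If $\omega$ and $\omega'$ have counts $m$ and $m'$, then (F1) and (F3) give

$$\|a_{\omega'}-\theta_\omega\|^2\ge\Delta^2\max\{1,|m-m'|\}+\lambda^2r_{m'}^2>\lambda^2r_m^2 .$$

The same holds with the two states exchanged.

In the remaining cases, $\omega$ is a majority state of class $c$ and count $m$. The state $\omega'$ is a minority state of class $j$, count $k$ and radius $\rho'$.

*Case 4: $c=j$.* The centers are at distance at least $\Delta\sqrt{m-k}$. If $\rho'=0$, the balls are disjoint by (F4). Otherwise they are disjoint because (F2) gives

$$r_m+\rho'\le r_m+r_{d-k}-\Delta<\Delta\big(\sqrt{1+m-k}-1\big)\le\Delta\sqrt{m-k}.$$

*Case 5: $c\notin\{j,\nu(j)\}$ and $\rho'>0$.* The balls are disjoint because

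$$\|\mu_c-\mu_j\|\ge\delta'_j\ge\Gamma_0-\delta_j>r_m+r_{d-k}-\delta_j=r_m+\rho'.$$

*Case 6: $c\ne j$, and either $c=\nu(j)$ or $\rho'=0$.* The first block of $a_{\omega'}$ is at distance at least $\delta_j+\rho'\ge r_{d-k}$ from $\mu_c$. By (F1) and (F3),

$$\|a_{\omega'}-\theta_\omega\|^2\ge r_{d-k}^2+\Delta^2(m+k-d)_+\ge r_m^2>\rho_\omega^2 .$$

Also, $\|a_\omega-\theta_{\omega'}\|\ge\|\theta_\omega-\theta_{\omega'}\|\ge\Delta>\rho'$. This proves (ii). For (i), either the labels agree, or $B_{\omega'}=\{a_{\omega'}\}$, which misses $B_\omega$.

Lemma C.2 now applies. The label and radius of a state depend only on its class and count, so the resulting classifier is exactly invariant. For all $m>d/2$ simultaneously, $\mathrm{Err}_m\le\eta(\lambda r_m)$. Its exponent is therefore at least

$$4\lambda^2r_m^2=\lambda^4\min\{(1+2m-d)\Delta^2,\Gamma_0^2\}.$$

Let $\lambda\to1$.

**The case $0<\varepsilon<1$.** Give each majority state its own class as label and radius $r_m$. Give each minority state of class $j$ the label $\nu(j)$ and radius zero.

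Balls with different labels are disjoint. For two minority states this is immediate, and for two majority states it follows from (F1) and (F2). For a mixed pair of the same class it follows from (F1) and (F4). For a mixed pair with $c\notin\{j,\nu(j)\}$, it follows from $\|\mu_c-\mu_j\|\ge\delta'_j\ge\Gamma_\varepsilon/2>r_m$.

Enlarge all balls by a small fixed amount that preserves this disjointness. Output the label of a ball containing the input, or 1 if there is none. As $\sigma\to0$, the output law of every state tends to the point mass at its label. That label depends only on the class and count, so the classifier is $\varepsilon$-invariant for small $\sigma$. Its exponent at $m>d/2$ is at least $4r_m^2$. Let $\lambda\to1$.

**The case $\varepsilon=1$.** Use the same rule with only the majority balls. Those with different labels are disjoint by (F1) and (F2). The exponent is again at least $4r_m^2$, and we let $\lambda\to1$. ∎

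### C.7 Proof of Theorem 4.2

**Necessity.** Suppose $g_k,g_{k'}>0$. Lemma C.1 gives, for small $\sigma$,

$$1-C\,\mathrm{Err}_k\le G_D(C\,\mathrm{Err}_{k'}),\qquad D=\Delta\sqrt{1+(k+k'-d)_+}.$$

Equivalently,

$$\bar\Phi^{-1}(C\,\mathrm{Err}_k)+\bar\Phi^{-1}(C\,\mathrm{Err}_{k'})\le D/\sigma .$$

Since $\bar\Phi^{-1}(t)\sim\sqrt{2\log(1/t)}$ as $t\to0$, the left side is at least $((g_k+g_{k'})\Delta/2-o(1))/\sigma$. This proves (2). For invariant classifiers, $g_k\le2$ follows from Theorem 4.1, because $\Gamma_0=2\Delta$.

**Sufficiency.** Use the states of Appendix C.6. Give a state of class $y$ and count $k$ the label $y$ and radius $\lambda g_k\Delta/2$, where $0<\lambda<1$.

For an unconstrained classifier, keep only the balls of positive radius. By (F1) and (2), those with different labels are disjoint. Output the label of a ball containing the input, or 1 if there is none. This attains the profile $\lambda g$.

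Now suppose also that $\max_kg_k\le2$, and keep all the balls. The inequality in (2) then holds even when a gain is zero, so condition (i) of Lemma C.2 holds. Take the anchors $a_\omega=\theta_\omega+\rho_\omega e_*$. Every radius is less than $\Delta$, and every anchor is at distance at least $\Delta$ from every other center. So condition (ii) holds as well. Lemma C.2 gives an invariant classifier that attains $\lambda g$.

In both cases, letting $\lambda\to1$ sufficiently slowly as $\sigma\to0$ attains $g$. ∎

## Appendix D: Limitations

Our results concern an idealized invariance target and classifiers that know the feature distributions. They do not describe the model obtained by training CIA-LRA with a finite penalty, and we report no experiments.

Definition 2.1 includes heterophilic nodes, and the ceiling depends on this. If invariance is only required approximately and on average, over a population in which such nodes are very rare, the ceiling need not apply.

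At fixed noise, a gap of at most $1/C$ remains between Theorems 2.2 and 3.1 in the large-degree limit. The exponents in Section 4 are exact for classifiers that see one hop of features. Their ceiling $\Gamma_\varepsilon$ uses only Equation (1), so it also holds with the additional information described in Section 2.2.
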